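# Minimality Conditions with Epistemic Splitting and Explicit Definitions: A Classification for Finite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Founded Autoepistemic Equilibrium Logic (FAEEL) keeps those world views of Gelfond's original semantics (G91) that have no smaller here-and-there model. Both G91 and FAEEL satisfy epistemic splitting. We ask what happens in between, when only some class of smaller models may disqualify a G91 world view. We call any semantics of this form a *minimality semantics*. All our results concern finite propositional programs. We prove that the minimality semantics that satisfy epistemic splitting and respect explicit definitions of new atoms correspond one-to-one to the down-sets of an order on integer partitions. They form a countably infinite family with G91 and FAEEL as its extremes, and world view existence is $\Sigma^P_3$-complete for each of them. We also prove that FAEEL is the only minimality semantics that satisfies splitting and is founded on non-disjunctive programs. Finally, we correct three earlier claims: splitting fails for Epistemic Equilibrium Logic (EEL), for its founded variant FEEL, and for the intersection of EEL with G91.

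**Keywords:** Answer Set Programming, Epistemic Logic Programs, Epistemic Splitting, Equilibrium Logic

## 1 Introduction

In an *epistemic logic program* (Gelfond 1991), a rule body may contain a literal $\mathbf K\,l$, which asks whether $l$ holds throughout a collection of stable models called a *world view*. Gelfond's semantics, G91, lets a world view justify itself. For instance, it assigns to the rule
$$a\leftarrow \mathbf K a \tag{1}$$
both $[\emptyset]$ and the unintended $[\{a\}]$. Many semantics have been designed to remove the latter (see Fandinno et al. 2022). Most of them lose *epistemic splitting* (Cabalar et al. 2019b), the property that a layered program can be evaluated one layer at a time. Fandinno (2019) showed that Founded Autoepistemic Equilibrium Logic (FAEEL; Cabalar et al. 2019a) retains it. A later account still lists G91, with its generalisations, and FAEEL as the only semantics with this property (Costantini and Formisano 2023).

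Fandinno's argument describes FAEEL as G91 followed by a test: discard a world view if the program has a smaller model in a modal logic of here-and-there. He also noted that Epistemic Equilibrium Logic (EEL; Fariñas del Cerro et al. 2015) performs this test with *simple* models only, which shrink each belief set in at most one way. He proposed G91 followed by this weaker test, EEL+G91, as a further semantics with splitting.

The two tests differ on the following program, due to Cabalar et al. (2019a):
$$a\vee b\qquad\qquad a\leftarrow\mathbf K b\qquad\qquad b\leftarrow \mathbf K a \tag{2}$$
To discard $[\{a,b\}]$ one must shrink its only belief set in two ways at once, to $\{a\}$ and to $\{b\}$. So FAEEL discards this world view and EEL+G91 keeps it. Now add the unrelated rule
$$c\vee d \tag{3}$$
Splitting would give EEL+G91 the world view $[\{a,b,c\},\{a,b,d\}]$. But there are now two belief sets, and a simple model can shrink the first to $\{a,c\}$ and the second to $\{b,d\}$. Hence EEL+G91 does not satisfy splitting. This raises the question studied here: *which restrictions of the test are compatible with splitting?*

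Our main contribution answers this question for finite programs and arbitrary classes of smaller models, under one further requirement: defining a new atom by an objective formula must leave the world views otherwise unchanged. For each belief set, count the number of ways in which a smaller model shrinks it. The non-zero counts form an integer partition, the *shape* of the model. The tests that qualify are exactly those that look only at the shape and whose set of shapes is closed under decreasing and merging entries. This gives infinitely many semantics with splitting that lie strictly between G91 and FAEEL. All of them discard $[\{a\}]$ for rule (1), and exactly one of them keeps $[\{a,b\}]$ for program (2).

A second contribution does not need the requirement on definitions. If G91 followed by a restricted test satisfies splitting and is founded on non-disjunctive programs, then it is FAEEL. We also show that splitting fails for EEL and for Founded EEL (FEEL), contrary to what is stated by Fandinno (2019). His main theorem, on FAEEL, stands; for finite programs it is a case of ours.

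Section 2 fixes the notation. Section 3 introduces minimality semantics, and Section 4 contains the classification. Section 5 relates it to EEL and to other work, and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Background

We follow the definitions of Fandinno (2019), except that **all programs are finite**. The set $\mathit{At}$ of atoms is countably infinite. Formulas are built from atoms and $\bot$ with $\wedge,\vee,\to$ and $\mathbf K$. We write $\neg\varphi$ for $\varphi\to\bot$, and use $\top$, $\leftarrow$ and $\leftrightarrow$ as usual. A formula without $\mathbf K$ is *objective*.

### 2.1 Here-and-there and belief views

A *pair* is an HT-interpretation $p=\langle H,T\rangle$ with $H\subseteq T\subseteq\mathit{At}$. It is *over* $A$ if $T\subseteq A$. It is *total* if $H=T$, and is then identified with $T$; otherwise it is *proper*. We write $p^t=T$ and $p|_U=\langle H\cap U,T\cap U\rangle$, and apply these operations to sets of pairs elementwise. The union of two pairs is taken componentwise.

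A *belief view* is a non-empty set $\mathbb V$ of pairs. It is *total* if all its pairs are. For $p=\langle H,T\rangle$, satisfaction treats $\bot,\wedge,\vee$ as usual, and

- $(\mathbb V,p)\models a$ iff $a\in H$;
- $(\mathbb V,p)\models\mathbf K\varphi$ iff $(\mathbb V,q)\models\varphi$ for all $q\in\mathbb V$;
- $(\mathbb V,p)\models\varphi\to\psi$ iff each of $(\mathbb V,p)$ and $(\mathbb V^t,T)$ satisfies $\psi$ if it satisfies $\varphi$.

A formula true at $(\mathbb V,p)$ is true at $(\mathbb V^t,T)$, so the value of a negation depends only on the latter. We call $\mathbb V$ an *epistemic model* of $\Gamma$, written $\mathbb V\models\Gamma$, if $(\mathbb V,p)$ satisfies $\Gamma$ for all $p\in\mathbb V$. For objective $\Gamma$ the view is irrelevant and we write $p\models\Gamma$. Its *stable models*, $\mathrm{SM}[\Gamma]$, are the total models $T$ such that no proper $\langle H,T\rangle$ is a model (Pearce 2006).

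### 2.2 Programs and world views

An *objective literal* is an atom or truth constant preceded by at most two negations. A *subjective literal* is $\mathbf K l$, $\neg\mathbf K l$ or $\neg\neg\mathbf K l$, with $l$ an objective literal. A *program* is a finite set of rules
$$a_1\vee\dots\vee a_n\leftarrow L_1\wedge\dots\wedge L_m$$
where the $a_i$ are atoms and the *body literals* $L_j$ are objective or subjective. It is *non-disjunctive* if $n\le1$ in every rule. A *semantics* assigns to each program a set of total belief views, its world views.

Let $\mathbb W$ be total. The *subjective reduct* $\Pi^{\mathbb W}$ replaces each $\mathbf K l$ by its truth value in $\mathbb W$. We write $\mathbb V\prec\mathbb W$ if $\mathbb V^t=\mathbb W$ and $\mathbb V$ contains a proper pair. A set of pairs is *simple* if $p\mapsto p^t$ is injective on it. Then $\mathbb W$ is

- a *G91-world view* of $\Pi$ if $\mathbb W=\mathrm{SM}[\Pi^{\mathbb W}]$;
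- a *FEEL-world view* if $\mathbb W\models\Pi$ and no $\mathbb V\prec\mathbb W$ is an epistemic model of $\Pi$;
- an *EEL-world view* if $\mathbb W\models\Pi$ and no simple $\mathbb V\prec\mathbb W$ is an epistemic model of $\Pi$.

A G91-world view consists of subsets of $\mathit{Atoms}(\Pi)$, so it is finite. The next result can serve as the definition of FAEEL.

**Theorem 1** (Fandinno 2019, Theorem 4). *The FAEEL-world views of a program are the views that are both G91- and FEEL-world views.*

We call a world view *founded* if it is a FEEL-world view. For G91-world views, this agrees with the definition by unfounded sets, by Theorem 1 and the Main Theorem of Cabalar et al. (2019a). A semantics satisfies *supra-ASP* if each objective program $\Pi$ has the single world view $\mathrm{SM}[\Pi]$ when this set is non-empty, and no world view otherwise.

### 2.3 Epistemic splitting

Let $U\subseteq \mathit{At}$ and $\overline U=\mathit{At}\setminus U$. A *splitting* of $\Pi$ by $U$ partitions its rules into a *bottom* $B_U(\Pi)$, all of whose atoms are in $U$, and a *top*, where atoms of $U$ occur only in subjective literals. The program $E_U(\Pi,\mathbb W_b)$ results from the top by replacing each $\mathbf K l$ with $\mathit{Atoms}(l)\subseteq U$ by its truth value in $\mathbb W_b$.

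An *$\mathcal S$-solution* $\langle\mathbb W_b,\mathbb W_t\rangle$ consists of an $\mathcal S$-world view $\mathbb W_b$ of $B_U(\Pi)$ and an $\mathcal S$-world view $\mathbb W_t$ of $E_U(\Pi,\mathbb W_b)$. Let $\mathbb W_b\sqcup\mathbb W_t=\{I\cup J\mid I\in\mathbb W_b,\ J\in\mathbb W_t\}$.

**Property 1** (Epistemic splitting). *For every splitting of every program $\Pi$, the $\mathcal S$-world views of $\Pi$ are exactly the views $\mathbb W_b\sqcup\mathbb W_t$ given by $\mathcal S$-solutions.*

**Theorem 2** (Cabalar et al. 2019b, Main Theorem). *G91 satisfies epistemic splitting.*

## 3 Minimality Semantics

We call $(\Pi,\mathbb W)$ a *candidate* if $\mathbb W$ is a G91-world view of $\Pi$.

**Definition 1.** Let $\mathcal C$ be any class of belief views. The *minimality semantics* given by $\mathcal C$ *rejects* a candidate $(\Pi,\mathbb W)$ if some $\mathbb V\in\mathcal C$ with $\mathbb V\prec\mathbb W$ is an epistemic model of $\Pi$. Its world views are the G91-world views that it does not reject.

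The empty class gives G91, the class of all views gives FAEEL, and the class of simple views gives EEL+G91. We assume nothing about $\mathcal C$, not even decidability or closure under renaming of atoms.

Only the proper pairs of a smaller model matter. For a set $X$ of pairs, let
$$\mathit{lost}(X)=\bigcup_{\langle H,T\rangle\in X}(T\setminus H).$$
For a set $Y$ of atoms, obtain $\Pi^{\mathbb W,Y}$ by replacing each body literal $\mathbf K a$ with $a\in Y$ by $\bot$, and then taking the subjective reduct. The first step does not touch literals that contain a negation.

**Definition 2.** Let $\mathbb W$ be a total epistemic model of $\Pi$. A *witness* for $(\Pi,\mathbb W)$ is a non-empty set $X$ of proper pairs such that $X^t\subseteq\mathbb W$ and every $p\in X$ satisfies $\Pi^{\mathbb W,\mathit{lost}(X)}$.

Witnesses are essentially the unfounded sets of Cabalar et al. (2019a), written in terms of the atoms that remain.

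**Proposition 1.** *Let $\mathbb W$ be a total epistemic model of $\Pi$.*

1. *A view $\mathbb V\prec\mathbb W$ is an epistemic model of $\Pi$ iff its proper pairs form a witness.*
2. *If $(\Pi,\mathbb W)$ is a candidate, every witness loses an atom $a$ such that $\mathbf K a$ is a body literal of $\Pi$ and $\mathbb W\models\mathbf K a$.*

Thus $\mathbb W$ is a FEEL-world view iff it has no witness, and an EEL-world view iff it has no simple witness. Candidates with an objective program have no witness, so every minimality semantics satisfies supra-ASP.

**Observation 1.** *For each minimality semantics there is a relation $\mathcal R$ such that a candidate $(\Pi,\mathbb W)$ is rejected iff it has a witness $X$ with $(\mathbb W,X)\in\mathcal R$.*

Indeed, put $(\mathbb W,X)$ in $\mathcal R$ when some $\mathbb V\in\mathcal C$ has $\mathbb V^t=\mathbb W$ and has $X$ as its set of proper pairs.

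**Definition 3.** A *profile* is a finite multiset of natural numbers, not all zero, which we write as a sequence. Its *shape* is the integer partition obtained by deleting the zeros. The profile of a witness $X$ for a candidate $(\Pi,\mathbb W)$ has one entry for each $T\in\mathbb W$, namely $|\{p\in X\mid p^t=T\}|$.

**Example 1.** For rule (1), the only witness for $[\{a\}]$ is $\{\langle\emptyset,\{a\}\rangle\}$, of shape $(1)$. For program (2) and $[\{a,b\}]$, the disjunction leaves two proper pairs, $\langle\{a\},\{a,b\}\rangle$ and $\langle\{b\},\{a,b\}\rangle$. The first needs $a$ to be lost and the second needs $b$ to be lost. So the only witness consists of both, and has shape $(2)$. After adding rule (3), the set
$$\{\langle\{a,c\},\{a,b,c\}\rangle,\ \langle\{b,d\},\{a,b,d\}\rangle\}$$
is a witness for $[\{a,b,c\},\{a,b,d\}]$. It is simple, of shape $(1,1)$. ∎

Every profile can be isolated by a program. Given $\nu=(\nu_1,\dots,\nu_N)$, take atoms $w_1,\dots,w_N$ and $A_\nu=\{a_{ij}\mid 1\le i\le N,\ 1\le j\le\nu_i\}$. Let $\Pi_\nu$ consist of all rules
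$$w_i\leftarrow\bigwedge_{k\ne i}\neg w_k\qquad\quad a_{ij}\leftarrow\neg w_i\qquad\quad a_{ij}\vee a_{ik}\quad(j<k) \tag{4}$$
$$a\leftarrow\mathbf K b\qquad(a,b\in A_\nu). \tag{5}$$
Put $T_i=A_\nu\cup\{w_i\}$ and $\mathbb W_\nu=[T_1,\dots,T_N]$, and let $X_\nu$ be the set of all pairs $\langle T_i\setminus\{a_{ij}\},T_i\rangle$.

**Proposition 2.** *$(\Pi_\nu,\mathbb W_\nu)$ is a candidate. Its only witness is $X_\nu$, whose profile is $\nu$.*

Giving a formula a name does not affect stable models, a fact used routinely in translations (see, e.g., Cabalar et al. 2005). We ask the same of world views.

Let $Z$ be a finite set of atoms not in $\Pi$, and for $z\in Z$ let $\varphi_z$ be an objective formula over $\mathit{Atoms}(\Pi)$. Let $\Delta$ be an objective program over $\mathit{Atoms}(\Pi)\cup Z$ that is satisfied by the same pairs as $\{z\leftrightarrow\varphi_z\mid z\in Z\}$. We call $\Pi\cup\Delta$ a *definitional extension* of $\Pi$. For $p=\langle H,T\rangle$ over $\mathit{Atoms}(\Pi)$, put
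$$p^+=\langle H\cup\{z\mid p\models\varphi_z\},\ T\cup\{z\mid T\models\varphi_z\}\rangle .$$

**Property 2** (Explicit definitions). *A semantics respects definitions if the world views of any definitional extension of any program $\Pi$ are exactly the views $\mathbb W^+$ with $\mathbb W$ a world view of $\Pi$.*

For a set $\mathcal E$ of profiles, let $\mathcal S[\mathcal E]$ reject exactly the candidates that have a witness with profile in $\mathcal E$. By Proposition 1, this is a minimality semantics.

**Theorem 3.** *A minimality semantics respects definitions iff it equals $\mathcal S[\mathcal E]$ for some set $\mathcal E$ of profiles. This set is unique.*

In particular, G91, EEL+G91 and FAEEL respect definitions, as do continuum many other minimality semantics.

## 4 Epistemic Splitting in Minimality Semantics

The following order combines the usual refinement and containment orders on partitions.

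**Definition 4.** For shapes $\mu=(\mu_1,\dots,\mu_k)$ and $\lambda$, write $\mu\sqsubseteq\lambda$ if the entries of $\lambda$ can be distributed into $k$ groups so that the $i$-th group has sum at least $\mu_i$. A *down-set* is a possibly empty set $\mathcal D$ of shapes such that $\mu\sqsubseteq\lambda\in\mathcal D$ implies $\mu\in\mathcal D$. The semantics $\mathcal S_{\mathcal D}$ rejects exactly the candidates that have a witness with shape in $\mathcal D$.

In other words, one moves down by merging and decreasing entries. For instance, $(1)\sqsubseteq(2)\sqsubseteq(1,1)$, while $(3)$ and $(1,1)$ are incomparable.

**Main Theorem.** *On finite programs, a minimality semantics satisfies epistemic splitting and respects definitions iff it equals $\mathcal S_{\mathcal D}$ for some down-set $\mathcal D$. Moreover, $\mathcal D\subseteq\mathcal D'$ iff, for every program, every $\mathcal S_{\mathcal D'}$-world view is an $\mathcal S_{\mathcal D}$-world view. In particular, $\mathcal D$ is unique.*

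The proof uses an observation and two propositions. A G91-solution $\langle\mathbb W_b,\mathbb W_t\rangle$ determines three candidates: the *bottom* $(B_U(\Pi),\mathbb W_b)$, the *top* $(E_U(\Pi,\mathbb W_b),\mathbb W_t)$, and the *whole* $(\Pi,\mathbb W_b\sqcup\mathbb W_t)$. The solution is recovered from the whole by restricting to $U$ and $\overline U$. Hence Theorem 2 gives the following.

**Observation 2.** *A semantics that selects among the G91-world views satisfies splitting iff, for every G91-solution, it rejects the whole exactly when it rejects the bottom or the top.*

**Proposition 3.** *Let $\langle\mathbb W_b,\mathbb W_t\rangle$ be a G91-solution for a splitting by $U$.*

1. *If $X$ is a witness for the bottom and $J\in\mathbb W_t$, then $\{p\cup J\mid p\in X\}$ is a witness for the whole. The same holds if $X$ is a witness for the top and $J\in\mathbb W_b$.*
2. *Let $X$ be a witness for the whole. If $\mathit{lost}(X)$ meets $U$, the proper pairs in $X|_U$ form a witness for the bottom. Otherwise $X|_{\overline U}$ is a witness for the top.*

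Call a profile a *$j$-refinement* of $(\nu_1,\dots,\nu_N)$ if it has $Nj$ entries, and these can be arranged in $N$ groups of $j$ entries so that the $i$-th group has sum at least $\nu_i$.

**Proposition 4.** *Suppose that $\mathcal S[\mathcal E]$ satisfies splitting. For every profile $\nu$ and every $j\ge1$, we have $\nu\in\mathcal E$ iff $\mathcal E$ contains a $j$-refinement of $\nu$.*

**Proof of the Main Theorem.** Let $\mathcal D$ be a down-set. By Theorem 3, $\mathcal S_{\mathcal D}$ respects definitions. We check the condition of Observation 2. The construction in Proposition 3(1) preserves shapes, so the whole is rejected if the bottom or the top is.

Conversely, let $X$ be a witness for the whole with shape $\lambda\in\mathcal D$. By Proposition 3(2), for some $U'\in\{U,\overline U\}$ the set $X'$ of proper pairs in $X|_{U'}$ is a witness for the bottom or the top. For each $T'\in (X')^t$, group the entries of $\lambda$ that belong to sets $T$ with $T\cap U'=T'$. Put any remaining entries into an arbitrary group. Every $q\in X'$ with $q^t=T'$ is the restriction of a pair counted in the group of $T'$. So the shape of $X'$ is below $\lambda$ and lies in $\mathcal D$. Hence $\mathcal S_{\mathcal D}$ satisfies splitting.

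Now take a minimality semantics with both properties. By Theorem 3 it is some $\mathcal S[\mathcal E]$. Let $\nu\in\mathcal E$, and let $\nu'$ be any profile whose shape is below or equal to that of $\nu$. We show that $\nu'\in\mathcal E$. It then follows that membership in $\mathcal E$ depends only on the shape, and that the shapes concerned form a down-set.

Let $N$ and $N'$ be the numbers of entries of $\nu$ and $\nu'$, and let $s=\sum_i\nu_i$. We apply Proposition 4 three times.

- With $j=1$, it shows that any profile obtained from a member of $\mathcal E$ by decreasing entries is in $\mathcal E$.
- With $j=sN'$, it gives a $j$-refinement $m\in\mathcal E$ of $\nu$, which has $sNN'$ entries. By decreasing entries, we may assume that its group sums are exactly $\nu_1,\dots,\nu_N$. Then $m$ has at most $s$ non-zero entries.
- By the assumption on shapes, the non-zero entries of $m$ can be regrouped into $N'$ possibly empty groups, the $i$-th with sum at least $\nu'_i$. Each group has at most $s\le sN$ entries, so the zeros of $m$ can be used to fill every group to exactly $sN$ entries. Thus $m$ is an $sN$-refinement of $\nu'$, and Proposition 4 gives $\nu'\in\mathcal E$.

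For the last claim, enlarging $\mathcal D$ can only remove world views. Conversely, if $\lambda\in\mathcal D\setminus\mathcal D'$, then Proposition 2 shows that $\mathcal S_{\mathcal D}$ rejects $(\Pi_\lambda,\mathbb W_\lambda)$ and $\mathcal S_{\mathcal D'}$ does not. ∎

**Example 2.** The empty down-set gives G91 and the full one gives FAEEL. The shapes of sum at most $k$ form a down-set; call its semantics $\mathcal S_k$. We obtain a strictly decreasing chain
$$\mathrm{G91}=\mathcal S_0\supsetneq\mathcal S_1\supsetneq\mathcal S_2\supsetneq\cdots$$
of semantics with splitting, whose intersection is FAEEL. The shapes with at most $k$ entries give another such chain.

So a test may bound the total number of proper pairs, or the number of belief sets that are shrunk. It may not use a bound $k\ge1$ on the number of proper pairs *per* belief set as its only restriction, because merging $k+1$ ones yields $(k+1)$. The case $k=1$ is EEL+G91. ∎

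Although Definition 1 allows arbitrary classes, each semantics in the Main Theorem has a finite description and the same complexity as G91.

**Theorem 4.** *Every down-set other than the full one has a bound on the number of entries of its shapes. There are countably infinitely many down-sets. For each of them, deciding whether a finite program has an $\mathcal S_{\mathcal D}$-world view is $\Sigma_3^P$-complete.*

The semantics $\mathcal S_1$ can be described by reducts alone. Obtain $\Pi^{\mathbb W}_*$ by replacing each body literal $\mathbf K a$ that is true in $\mathbb W$ by $a$, and then taking the subjective reduct. This treatment of $\mathbf K a$ is due to Gelfond (2011).

**Corollary 1.** *A total view $\mathbb W$ is an $\mathcal S_1$-world view of $\Pi$ iff*
$$\mathbb W=\mathrm{SM}[\Pi^{\mathbb W}]\subseteq\mathrm{SM}[\Pi^{\mathbb W}_*].$$
*Among the minimality semantics that satisfy splitting and respect definitions, $\mathcal S_1$ is the only one that rejects $[\{a\}]$ for rule (1) and keeps $[\{a,b\}]$ for program (2).*

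**Proof.** Take a candidate $(\Pi,\mathbb W)$ and $T\in\mathbb W$. If $\mathbb W\models\mathbf K a$ then $a\in T$, so for $H\subseteq T$ we have $a\in H$ iff $a\notin T\setminus H$. Hence $T\models\Pi_*^{\mathbb W}$, and a proper pair $p=\langle H,T\rangle$ satisfies $\Pi_*^{\mathbb W}$ iff it satisfies $\Pi^{\mathbb W,T\setminus H}$, that is, iff $\{p\}$ is a witness. This proves the first claim.

By Example 1, the requirements in the second claim say that $\mathcal D$ contains the shape $(1)$ but not the shape $(2)$. Every shape $\lambda\neq(1)$ satisfies $(2)\sqsubseteq\lambda$, so they hold iff $\mathcal D=\{(1)\}$. ∎

The classification needs both the requirement on definitions and the restriction to minimality semantics.

**Proposition 5.** *Outside the family $\mathcal S_{\mathcal D}$ there are*

1. *a minimality semantics that satisfies splitting, and*
2. *a semantics between FAEEL and G91 that satisfies splitting and respects definitions.*

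## 5 Related work

The closest work is that of Fandinno (2019), who introduced FEEL, characterised EEL by simple views, and proposed EEL+G91. Definition 1 generalises that proposal. His Table 1 records splitting for FEEL, EEL and EEL+G91. Example 1 refutes the last of these claims, and the next example refutes the other two.

**Example 3.** By Proposition 1(1), both the EEL- and the FEEL-world views of an objective program are the non-empty sets of its stable models. So $\mathbb W=[\{a,c\},\{b,d\}]$ is such a world view of $\{a\vee b,\ c\vee d\}$. Split by $U=\{a,b\}$. If a solution yields a view containing $\{a,c\}$ and $\{b,d\}$, that view also contains $\{a,d\}$. Hence no solution yields $\mathbb W$. ∎

The step that fails in the proof of Fandinno (2019, Theorem 5) is the identity $\mathbb W=\mathbb W|_U\sqcup\mathbb W|_{\overline U}$. It does hold for G91-world views, which is the case needed for FAEEL. Our Proposition 3 follows his method of restricting and extending smaller models, while keeping count of the pairs.

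The semantics of Fariñas del Cerro et al. (2015) selects among EEL-world views, and is known to violate splitting (Cabalar et al. 2019b). The next result constrains every other way of selecting. It is not limited to minimality semantics.

**Theorem 5.** *Suppose that a semantics for finite programs satisfies supra-ASP and splitting, and that all its world views are EEL-world views. Then all its world views are founded.*

**Proof.** Let $\mathbb W$ be a world view of $\Pi$. No $T\in\mathbb W$ contains an atom $x\notin\mathit{Atoms}(\Pi)$, since $\{\langle T\setminus\{x\},T\rangle\}$ would be a simple witness. So every witness is finite. Suppose that $\{p_1,\dots,p_j\}$ is one. With fresh atoms $v_1,\dots,v_j$, let
$$Q_j=\Big\{\,v_k\leftarrow\bigwedge_{h\ne k}\neg v_h\ \Big|\ 1\le k\le j\,\Big\}. \tag{6}$$
By supra-ASP and splitting, $\mathbb W\sqcup[\{v_1\},\dots,\{v_j\}]$ is a world view of $\Pi\cup Q_j$. It has the simple witness $\{p_k\cup\{v_k\}\mid 1\le k\le j\}$, a contradiction. ∎

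Simple views are exactly what is needed for foundedness in the absence of disjunction. Recall that our syntax allows double negation in rule bodies.

**Theorem 6.** *A minimality semantics is founded on non-disjunctive programs iff, on all programs, its world views are EEL-world views.*

Theorems 5 and 6 give the following characterisation.

**Corollary 2.** *On finite programs, FAEEL is the only minimality semantics that satisfies splitting and is founded on non-disjunctive programs.*

Shen and Eiter (2020) question both splitting and foundedness. Their epistemic example against foundedness is program (2) with the constraint $\bot\leftarrow\neg\mathbf K a$, for which they wish to keep $[\{a,b\}]$. The constraint does not change the witnesses, so $\mathcal S_1$ keeps this view while satisfying splitting and handling rule (1) as intended. By Corollary 2, any minimality semantics with splitting that keeps this view also admits an unfounded world view of some non-disjunctive program.

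Su (2021; 2025) compares the tests of EEL and FAEEL under the names *functional* and *relational* minimality. Su (2019; 2025) also defines tests that weaken one belief set at a time, to one subset or to several. For our syntax, these correspond to the shape $(1)$ and to the shapes with a single entry. Both sets are down-sets, so the Main Theorem shows that either test satisfies splitting when it is applied to G91-world views. I am not aware of an earlier proof of this fact, or of an earlier classification of such tests.

| | G91 | EEL | FEEL | EEL+G91 | $\mathcal S_{\mathcal D}$ | FAEEL |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Supra-ASP | ✓ | | | ✓ | ✓ | ✓ |
| Epistemic splitting | ✓ | | | | ✓ | ✓ |
| Discards $[\{a\}]$ for rule (1) | | ✓ | ✓ | ✓ | ✓ | ✓ |
| Founded on non-disjunctive programs | | ✓ | ✓ | ✓ | | ✓ |
| Founded | | | ✓ | | | ✓ |

*Table 1. Properties on finite programs. Here $\mathcal D$ is any down-set that is neither empty nor full. A blank means that the property fails.*

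## 6 Conclusions

For finite programs, we have determined all the minimality tests on G91-world views that respect definitions and preserve epistemic splitting. The first property forces a test to depend only on how many ways each belief set is shrunk. The second forces the shapes it uses to be closed under merging and decreasing entries. Infinitely many semantics result. Among all minimality semantics with splitting, foundedness on non-disjunctive programs already singles out FAEEL. The classification does not cover infinite programs, where witnesses may be infinite, or theories with $\mathbf K$ in rule heads, to which Proposition 1 does not apply.

## Appendix A. Proofs of Results

**Proof of Proposition 1.** Let $X$ be the set of proper pairs of $\mathbb V$, let $Y=\mathit{lost}(X)$, and take $p=\langle H,T\rangle\in\mathbb V$. A literal $\mathbf K a$, with $a$ an atom, holds at $(\mathbb V,p)$ iff $\mathbb W\models\mathbf K a$ and $a\notin Y$. Every other subjective literal is a negation, or applies $\mathbf K$ to a negation or a truth constant. It therefore has the same value at $(\mathbb V,p)$ as in $\mathbb W$.

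So the body of a rule $r\in\Pi$ holds at $(\mathbb V,p)$ iff $p$ satisfies the body of the corresponding rule $r'\in\Pi^{\mathbb W,Y}$. Also $(\mathbb W,T)\models r$, and hence $T\models r'$. It follows that $(\mathbb V,p)\models r$ iff $p\models r'$, and that this condition always holds for total $p$. This proves (1).

If a witness $X$ lost no atom as in (2), then $\Pi^{\mathbb W,\mathit{lost}(X)}=\Pi^{\mathbb W}$. Any $p\in X$ would then contradict $p^t\in\mathrm{SM}[\Pi^{\mathbb W}]$. ∎

**Proof of Proposition 2.** In the subjective reduct, rules (5) make every atom of $A_\nu$ a fact. The rules for the $w_i$ choose exactly one of these atoms. So the stable models are $T_1,\dots,T_N$.

A pair $\langle H,T_i\rangle$ satisfies rules (4) iff $H$ contains $w_i$, every $a_{kj}$ with $k\ne i$, and all but at most one of the $a_{ij}$. That is, the pair must be total or belong to $X_\nu$. A pair of $X_\nu$ satisfies the rules of $\Pi_\nu^{\mathbb W_\nu,Y}$ that come from (5) iff $A_\nu\subseteq Y$. The only subset of $X_\nu$ that loses all of $A_\nu$ is $X_\nu$ itself. ∎

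For Theorem 3 we use the countermodel construction of Cabalar and Ferraris (2007), adapted to our rule syntax. Fix a finite set $A$ of atoms. For $T\subseteq A$ and a proper pair $q=\langle H,T\rangle$, let
$$\chi_T=\bigwedge_{a\in T}\neg\neg a\wedge\bigwedge_{a\in A\setminus T}\neg a,\qquad\qquad \rho_q=\Big(\bigvee_{a\in T\setminus H}a\ \leftarrow\ \chi_T\wedge\bigwedge_{a\in H}a\Big).$$
A pair $p$ over $A$ satisfies $\chi_T$ iff $p^t=T$, and it falsifies $\rho_q$ iff $p=q$.

**Lemma 1.** *If $P$ is a set of pairs over $A$ with $P^t\subseteq P$, then some objective program over $A$ has exactly $P$ as its set of models over $A$.*

**Proof.** Take $\bot\leftarrow\chi_T$ for each total $T\notin P$ over $A$, and $\rho_q$ for each proper $q\notin P$ over $A$. ∎

**Lemma 2.** *Let $P$ be a set of pairs over $\mathit{Atoms}(\Pi)$ with $P^t\subseteq P$, and let $Z$ be a finite set of atoms not in $\Pi$. Let $g$ map $P$ to pairs over $Z$ so that $g(p^t)=g(p)^t$. Then $\Pi$ has a definitional extension in which $p^+=p\cup g(p)$ for all $p\in P$.*

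**Proof.** Take $A=\mathit{Atoms}(\Pi)$ and
$$\varphi_z=\bigvee_{T\in P^t,\ g(T)\models z}\Big(\chi_T\wedge\bigwedge_{q\in P,\ q^t=T,\ g(q)\not\models z}\rho_q\Big).$$
All the pairs $q$ in this formula are proper. A pair $p\in P$ satisfies $\varphi_z$ iff both $g(p^t)$ and $g(p)$ satisfy $z$, that is, iff $g(p)\models z$. Applying this to $p$ and $p^t$ gives $p^+=p\cup g(p)$. Lemma 1, applied over $A\cup Z$ to the models of the equivalences $z\leftrightarrow\varphi_z$, provides $\Delta$. ∎

**Lemma 3.** *The G91-world views of a definitional extension $\Pi\cup\Delta$ are the views $\mathbb W^+$ with $(\Pi,\mathbb W)$ a candidate. The witnesses for $(\Pi\cup\Delta,\mathbb W^+)$ are the sets $X^+$ with $X$ a witness for $(\Pi,\mathbb W)$, and $X^+$ has the same profile as $X$.*

**Proof.** The models of $\Delta$ over $\mathit{Atoms}(\Pi)\cup Z$ are exactly the pairs $p^+$. The map $p\mapsto p^+$ is injective and commutes with $p\mapsto p^t$, so it preserves totality, properness and profiles. Hence $\mathrm{SM}[\Gamma\cup\Delta]=\mathrm{SM}[\Gamma]^+$ for every objective program $\Gamma$ over $\mathit{Atoms}(\Pi)$.

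Every G91-world view of $\Pi\cup\Delta$, and every witness for it, consists of models of $\Delta$. They therefore have the forms $\mathbb W^+$ and $X^+$. Since no atom of $Z$ occurs under $\mathbf K$,
$$(\Pi\cup\Delta)^{\mathbb W^+}=\Pi^{\mathbb W}\cup\Delta,\qquad(\Pi\cup\Delta)^{\mathbb W^+,\mathit{lost}(X^+)}=\Pi^{\mathbb W,\mathit{lost}(X)}\cup\Delta .$$
Both claims follow. ∎

**Proof of Theorem 3.** By Lemma 3, every $\mathcal S[\mathcal E]$ respects definitions. By Proposition 2, it determines $\mathcal E$. Conversely, take a minimality semantics that respects definitions, with $\mathcal R$ as in Observation 1. Let $\mathcal E$ be the set of profiles $\nu$ for which $(\Pi_\nu,\mathbb W_\nu)$ is rejected.

*Step 1: candidates with a single witness.* Let $(\Pi,\mathbb W)$ and $(\Pi',\mathbb W')$ be candidates whose only witnesses are $X$ and $X'$, and suppose that these have the same profile. We claim that one is rejected iff the other is. By comparing each with a copy of $(\Pi,\mathbb W)$ on fresh atoms, we may assume that $\Pi$ and $\Pi'$ share no atoms.

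Equality of profiles gives a bijection $g:\mathbb W\cup X\to\mathbb W'\cup X'$ that maps $\mathbb W$ onto $\mathbb W'$ and satisfies $g(p^t)=g(p)^t$. Apply Lemma 2 to $\Pi$ with $g$, and to $\Pi'$ with $g^{-1}$. By Lemma 3, the two extended candidates have the same view $\{T\cup g(T)\mid T\in\mathbb W\}$ and the same single witness $\{p\cup g(p)\mid p\in X\}$. By Observation 1, both are rejected or neither is. Property 2 transfers this to the original candidates.

By Proposition 2, it follows that a candidate with a single witness is rejected iff the profile of that witness is in $\mathcal E$.

*Step 2: arbitrary candidates.* Given a candidate $(\Pi,\mathbb W)$, let $P$ be the set of all pairs $p$ with $p^t\in\mathbb W$. Let $Z$ consist of one fresh atom $e_q$ for each proper $q\in P$. Apply Lemma 2 with $g(T)=Z$ for total $T$, and $g(q)=\langle Z\setminus\{e_q\},Z\rangle$ for proper $q$. By Property 2 and Lemma 3, $(\Pi,\mathbb W)$ is rejected iff it has a witness $X$ with $(\mathbb W^+,X^+)\in\mathcal R$.

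Fix a witness $X$ and let $A=\mathit{Atoms}(\Pi)\cup Z$. Let $\Pi_X$ consist of the program that Lemma 1 gives for $\mathbb W^+\cup X^+$, together with
$$a\leftarrow\neg\neg a\wedge\mathbf K e_q\qquad(a\in A,\ q\in X).$$
Each $\mathbf K e_q$ is true in $\mathbb W^+$, so in the subjective reduct these rules exclude exactly the proper pairs over $A$. Hence $(\Pi_X,\mathbb W^+)$ is a candidate. Its witnesses are the subsets of $X^+$ that lose every $e_q$ with $q\in X$. Only $q^+$ loses $e_q$, so $X^+$ is the single witness.

By Step 1, $(\mathbb W^+,X^+)\in\mathcal R$ iff the profile of $X^+$, which is that of $X$, lies in $\mathcal E$. Thus the semantics is $\mathcal S[\mathcal E]$. ∎

**Proof of Proposition 3.** Write $\mathbb W=\mathbb W_b\sqcup\mathbb W_t$, $B=B_U(\Pi)$ and $E=E_U(\Pi,\mathbb W_b)$. For every set $Y$ of atoms,
$$\Pi^{\mathbb W,Y}=B^{\mathbb W_b,\,Y\cap U}\cup F_Y,$$
where $F_Y$ comes from the top. The first part mentions only atoms in $U$, and $F_Y$ only atoms in $\overline U$. Each rule of $F_Y$ is a rule of $E^{\mathbb W_t,\,Y\setminus U}$, possibly with some body literals changed to $\bot$. If $Y\cap U=\emptyset$, then $F_Y=E^{\mathbb W_t,Y}$.

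For (1), adding $J$ does not change $Y=\mathit{lost}(X)$. If $X$ is a witness for the bottom, then $Y\subseteq U$ and the pairs of $X$ satisfy the first part. Moreover, $J$ satisfies $E^{\mathbb W_t}$, and hence $F_Y$. If $X$ is a witness for the top, then $Y\subseteq\overline U$ and the pairs of $X$ satisfy $F_Y$. Moreover, $J$ satisfies the first part, which is now $B^{\mathbb W_b}$.

For (2), let $Y=\mathit{lost}(X)$. If $Y$ meets $U$, then $X|_U$ contains proper pairs. These lose exactly $Y\cap U$ and satisfy the first part. Otherwise, all pairs of $X|_{\overline U}$ are proper, they lose exactly $Y$, and they satisfy $E^{\mathbb W_t,Y}$. ∎

**Proof of Proposition 4.** Let $\nu=(\nu_1,\dots,\nu_N)$ and fix $a\in A_\nu$. For $r\ge0$, take fresh atoms $C=\{c_1,\dots,c_r\}$ and the program $Q_j$ of (6), and put
$$\Pi(r)=\Pi_\nu\cup Q_j\cup\{c_h\leftarrow\mathbf K a\mid 1\le h\le r\}.$$
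Split by $U=\mathit{Atoms}(\Pi_\nu)$. Then $\mathbb W_\nu$ and $[C\cup\{v_1\},\dots,C\cup\{v_j\}]$ form a G91-solution. The top candidate is objective and has no witness. By Observation 2 and Proposition 2, for every $r$ the whole is rejected iff $\nu\in\mathcal E$.

Suppose that $\nu\in\mathcal E$. Then the whole has a witness $X$ with profile in $\mathcal E$. By Proposition 3(2), the proper pairs in $X|_U$ form a witness for the bottom, which must be $X_\nu$. So the $j$ belief sets that extend $T_i$ together carry at least $\nu_i$ pairs of $X$. The profile of $X$ is therefore a $j$-refinement of $\nu$.

Conversely, let $m\in\mathcal E$ be a $j$-refinement, with entries $m_{ik}$ such that $\sum_{k=1}^j m_{ik}\ge\nu_i$. Take $r=\sum_{i,k}m_{ik}$. Label the indices $h=1,\dots,r$ so that exactly $m_{ik}$ of them receive the label $(i,k)$. For each $h$ with label $(i,k)$, choose $b_h\in X_\nu\cup\{T_i\}$ with $b_h^t=T_i$. The inequalities allow us to use every pair of $X_\nu$ at least once. Put
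$$p_h=b_h\cup\big\langle (C\setminus\{c_h\})\cup\{v_k\},\ C\cup\{v_k\}\big\rangle .$$
These pairs are proper and distinct, and together they lose $A_\nu\cup C$. So every subjective literal of $\Pi(r)$ is replaced by $\bot$. Each $p_h$ satisfies the remaining rules, namely (4) and $Q_j$. Hence $\{p_1,\dots,p_r\}$ is a witness with profile $m$. The whole is rejected, and so $\nu\in\mathcal E$. ∎

**Proof of Theorem 4.** Suppose that $\lambda\notin\mathcal D$, and let $s$ be the sum of its entries. Every shape with at least $s$ entries is above $\lambda$, so the shapes in $\mathcal D$ have fewer than $s$ entries.

Write the shapes with at most $s$ entries as non-increasing vectors in $\mathbb N^s$, padded with zeros. The componentwise order implies $\sqsubseteq$. Every subset of $\mathbb N^s$ has finitely many componentwise minimal elements (Dickson 1913); let $M$ be the set of these for the shapes outside $\mathcal D$. A shape is then in $\mathcal D$ iff it has at most $s$ entries and dominates no element of $M$. Hence there are only countably many down-sets, and each is decidable in polynomial time. Example 2 gives infinitely many.

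For membership in $\Sigma^P_3$, guess a truth value for each $\mathbf K l$ in $\Pi$, and let $\Gamma$ be the resulting objective program. Polynomially many calls to a $\Sigma_2^P$ oracle check that $\mathbb W=\mathrm{SM}[\Gamma]$ is non-empty and agrees with the guess.

If $X$ is a witness with shape in $\mathcal D$, keep one pair for each lost atom. The result loses the same atoms, so it is a witness, and its shape is still in $\mathcal D$. Rejection can therefore be certified by guessing at most $|\mathit{Atoms}(\Pi)|$ pairs $p$. An NP oracle checks that each $p^t$ is in $\mathrm{SM}[\Gamma]$, and the other conditions take polynomial time. Thus one more $\Sigma_2^P$ call decides rejection.

For hardness, replace every body literal $\mathbf K a$ by $\neg\neg\mathbf K a$. This preserves the G91-world views, and by Proposition 1(2) none of them has a witness afterwards. The existence of a G91-world view is $\Sigma_3^P$-hard (Truszczyński 2011). ∎

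**Proof of Proposition 5.** For (1), fix an atom $x$ and reject a candidate iff it has a witness $X$ with $\mathit{lost}(X)=\{x\}$. This is a minimality semantics. The constructions in Proposition 3 preserve the condition $\mathit{lost}(X)=\{x\}$, so splitting holds. The semantics rejects $[\{x\}]$ for $x\leftarrow\mathbf K x$, but keeps $[\{y\}]$ for $y\leftarrow\mathbf K y$ when $y\ne x$. No $\mathcal S_{\mathcal D}$ does so.

For (2), associate a graph with each candidate $(\Pi,\mathbb W)$. Its vertices are the proper pairs $p$ with $p^t\in\mathbb W$. Its edges are the witnesses with at most two elements, singletons being loops. Keep the candidate iff this graph has a proper 2-colouring. The resulting semantics lies between FAEEL and G91. It respects definitions because, by Lemma 3, a definitional extension changes the graph only by adding isolated vertices.

By Proposition 3(1), the graphs of the bottom and the top embed in that of the whole. Conversely, suppose that both are properly 2-coloured. Give $p$ the colour of $p|_U$ if that pair is proper, and the colour of $p|_{\overline U}$ otherwise. Proposition 3(2) turns each edge of the whole into an edge of the bottom or the top. That edge is not a loop, so the original edge has two ends, and they inherit its two colours. By Observation 2, splitting holds.

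This semantics rejects $(\Pi_\lambda,\mathbb W_\lambda)$ exactly for the shape $\lambda=(1)$, so the only $\mathcal S_{\mathcal D}$ it could equal is $\mathcal S_1$. Now take the program
$$a\vee b,\quad a\vee c,\quad b\vee c,\quad a\leftarrow\mathbf K b\wedge\mathbf K c,\quad b\leftarrow\mathbf K a\wedge\mathbf K c,\quad c\leftarrow\mathbf K a\wedge\mathbf K b$$
and its G91-world view $[\{a,b,c\}]$. The witnesses are the sets of at least two of the three pairs that omit exactly one atom. So $\mathcal S_1$ keeps this view, while its graph contains a triangle. ∎

**Proof of Theorem 6.** Suppose that all world views are EEL-world views. Let $X$ be a witness for a candidate with a non-disjunctive program. For each $T\in X^t$, replace the pairs $\langle H,T\rangle\in X$ by the single pair whose first component is the intersection of these sets $H$. The lost atoms do not change. For fixed $T$, the models of a non-disjunctive objective program are closed under such intersections. We obtain a simple witness, so the candidate is rejected.

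Conversely, suppose that the semantics is founded on non-disjunctive programs, and let the candidate $(\Pi,\mathbb W)$ have a simple witness $X$. We show that it is rejected. For $T\in X^t$, let $\langle H_T,T\rangle$ be the corresponding pair of $X$. For the other $T\in\mathbb W$, let $H_T=T$. By Proposition 1(2), the set $Y_0=\mathit{lost}(X)\cap\bigcap\mathbb W$ is non-empty.

With $A=\mathit{Atoms}(\Pi)$, let $\Pi'$ contain $\bot\leftarrow\chi_T$ for each $T\subseteq A$ outside $\mathbb W$ and, for each $T\in\mathbb W$, the rules
$$\begin{aligned}
a&\leftarrow\chi_T &&(a\in H_T),\\
a&\leftarrow\chi_T\wedge b &&(a,b\in T\setminus H_T),\\
a&\leftarrow\chi_T\wedge\mathbf K y &&(a\in T,\ y\in Y_0).
\end{aligned}$$
This program is non-disjunctive. Each $T\in\mathbb W$ satisfies its subjective reduct and is stable because of the third group. The constraints exclude all other stable models. So $(\Pi',\mathbb W)$ is a candidate.

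A proper pair $p$ with $p^t\in\mathbb W$ satisfies the first two groups iff $p\in X$. It satisfies the reduced third group iff every atom of $Y_0$ is lost. Hence the witnesses for $(\Pi',\mathbb W)$ are the sets $X'\subseteq X$ with $Y_0\subseteq\mathit{lost}(X')$, and $X$ is one of them.

By assumption, $(\Pi',\mathbb W)$ is rejected, so $(\mathbb W,X')\in\mathcal R$ for one of these sets $X'$. A literal $\mathbf K a$ with $a\notin\bigcap\mathbb W$ becomes $\bot$ whether or not $a$ is lost. Therefore $\Pi^{\mathbb W,\mathit{lost}(X')}=\Pi^{\mathbb W,\mathit{lost}(X)}$, and $X'$ is also a witness for $(\Pi,\mathbb W)$. By Observation 1, this candidate is rejected. ∎
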